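\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\jj}{\mathrm{j}}

\title{How Many Wind Turbines Does It Take to Make a Passive Wind Farm?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Passivity-based load frequency control describes a wind area by one equivalent turbine. We ask how many separately controlled turbines the area needs in order to be passive when the wind never settles. We consider identical turbines based on the Doubly Fed Induction Generator (DFIG), with constant torque coefficient, no pitch control, bounded nonnegative rotor speeds and losses neglected in the output. They share one stochastic wind that keeps fluctuating between $v_-$ and $v_+$. Let $r=(v_+/v_-)^2$. We prove that passivity at some positive power requires at least $r^2$ turbines, and that any number above $r^2$ suffices. If no generator may act as a motor, the number is exponential: $e^{2(r-1)}$ turbines are necessary and $21e^{2(r-1)}$ suffice. Below the necessary numbers, every causal controller that regulates the frequency must let the area stop producing. Above the sufficient numbers, scaled by the dispatched power, a distributed scheme locally achieves load frequency control and economic dispatch for every wind path. The sufficiency results impose no torque or converter ratings.
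\end{abstract}

\section{Introduction}

Load Frequency Control (LFC) restores the nominal frequency of a power network after a change of load. Optimal LFC (OLFC) also requires that the load be shared at least cost. Passivity gives a modular solution to both problems: the network is incrementally passive, so the generating units can be designed one at a time \cite{TBD,TD}. Power injections generated by known exosystems are treated in \cite{TBD,outreg}. Silani, Cucuzzella, Scherpen and Yazdanpanah \cite{source} bring wind generation into this framework. They describe each wind area by one turbine with a Doubly Fed Induction Generator (DFIG), driven by a stochastic wind, and study its stochastic passivity.

Without pitch control, the only buffer of a turbine is its kinetic energy, and this buffer is known to be hard to use. For one turbine with a power smoothing controller, a tolerable wind disturbance is computed in \cite{rawn}. A turbine whose captured power increases with its speed is non-minimum phase \cite{bjork1}, which is the classical obstruction to passivation \cite{BIW}. A parallel connection of different units can remove non-minimum phase zeros, as exploited in \cite{bjork2} for linear models of wind and hydro plants. Smoothing by coordinated use of the rotors of a farm is studied by numerical optimal control in \cite{rijcke}.

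\subsection{Motivation and Contributions}

The wind fluctuation in \cite{source} is a geometric Brownian motion that tends to zero almost surely. Suppose that it persists instead. Since the aerodynamic torque in that model does not depend on the rotor speed, a rotor that stores the surplus of a gust speeds up and captures still more. A farm, however, has a freedom that the equivalent turbine hides. A given kinetic energy captures much power when it is spread over all the rotors, and little when it is concentrated in a few. How many rotors are needed for this freedom to cancel the wind? To our knowledge, this question has not been considered before.

Let $r$ be the ratio between the largest and the smallest aerodynamic torque. For the farm model of Section~\ref{sec:model}, our contributions are the following: (i) the number of turbines needed for passivity at a given power is determined exactly, except for one case of equality, and is proportional to $r^2$; (ii) when motoring is excluded, the number is determined up to an absolute constant, and is proportional to $e^{2r}$; (iii) the lower bounds are shown to apply to LFC itself, for all causal controllers, passive or not; (iv) when no torque or converter ratings are imposed, the upper bounds are attained by nonsingular feedback on the fifth-order DFIG model, and the scheme of \cite{TD} then achieves OLFC locally for every wind path. All the turbines see the same wind, so statistical averaging plays no role.

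The exponential law comes from a harmonic profile of rotor speeds. This is reminiscent of the logarithmic bounds for cup games (see \cite{cup} and the references therein), and the order in which we brake the rotors was suggested by the scheduling of deteriorating jobs \cite{BY}. No result from those fields is used.

\subsection{Notation}

The vector of all ones is $\one$, the Euclidean norm is $|\cdot|$, and $[s]_+:=\max\{s,0\}$. The imaginary unit is $\jj$, and $\phi^*$ is the conjugate of $\phi$. All processes are adapted to a filtration $(\mathcal F_t)$ that contains the information available to the controllers. Initial states are deterministic.

\section{Problem Formulation}\label{sec:model}

In this section, we describe the network, the farm and the wind, and then state the control objectives.

\subsection{Power Network Model}

As in \cite{source}, the control areas are the nodes of a connected graph with incidence matrix $\mathcal A$, and
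\begin{equation}\label{net}
\begin{split}
\dot\theta&=\mathcal A^\top\omega\\
\tau_p\dot\omega&=-\psi\omega+P-P_l-\mathcal A\Upsilon(V)\sin(\theta)\\
\tau_v\dot V&=-\chi_dE(\theta)V+\bar E_f .
\end{split}
\end{equation}
Here $\theta,\omega,V,P$ are the angle differences, frequency deviations, voltages and generated powers. The load $P_l$ and the exciter voltage $\bar E_f$ are constant, and $\tau_p,\tau_v,\psi,\chi_d$ are positive diagonal matrices. For a line $k\sim\{i,j\}$, the diagonal matrix $\Upsilon$ has the entry $V_iV_jB_{ij}$, and $E_{ij}=E_{ji}=-B_{ij}\cos\theta_k$. Moreover, $E_{ii}=\chi_{di}^{-1}-B_{ii}$, and the other entries of $E$ vanish. As in \cite[Remark~1]{source}, $E(\theta)$ is positive definite for all $\theta$. A conventional area has the turbine-governor dynamics
\begin{equation}\label{gov}
\tau_{ci}\dot P_i=-P_i-\xi_i^{-1}\omega_i+u_{ci},\qquad \tau_{ci},\xi_i>0 .
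\end{equation}

\subsection{DFIG-Based Wind Farm Model}

A wind area contains $N$ identical turbines exposed to one wind speed $v$. We omit the index of the area, and also the index $k$ of the turbine where possible. Let $\iota_s=\iota_{ds}+\jj\iota_{qs}$ and $\iota_r=\iota_{dr}+\jj\iota_{qr}$ be the stator and rotor currents. With the fluxes $\phi=X_s\iota_s+X_m\iota_r$ and $\phi_r=X_m\iota_s+X_r\iota_r$, the DFIG equations of \cite{source} read
\begin{equation}\label{dfig}
\begin{split}
f_b^{-1}\dot\phi&=V_t-R_s\iota_s-\jj\phi\\
f_b^{-1}\dot\phi_r&=V_r-R_r\iota_r-\jj(1-f)\phi_r\\
2H\dot f&=cv^2-T_e,\qquad
T_e=X_m(\iota_{ds}\iota_{qr}-\iota_{qs}\iota_{dr})=-\operatorname{Im}(\phi^*\iota_s).
\end{split}
\end{equation}
The rotor speed is $f$, and the control input is the rotor voltage $V_r\in\mathbb C$. All the parameters, including $V_t$ and $K:=X_sX_r-X_m^2$, are positive constants. In particular the torque coefficient, which is absorbed in $c$, is constant, as in \cite{source}. The entry of $P$ for this area is the converted power
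\begin{equation}\label{out}
P_w=\sum_{k=1}^N T_{ek}f_k .
\end{equation}

\begin{remark}\textbf{(Generated power).}
In \cite{source} the output of a turbine is $-(X_m/X_s)\iota_{qr}f$, which equals $T_ef$ when $\phi=-1$. We keep $T_ef$ so that the mechanical energy balance holds along all trajectories. Winding losses are not subtracted, so they cannot serve as a dump load.
\end{remark}

\begin{definition}\textbf{(Admissible control).}
A control is \emph{admissible} if it is adapted, the solution exists for all $t\ge0$, and $0\le f_k\le\gamma$ for all $k$ and $t$, where $\gamma>0$ is the speed limit. It is \emph{non-motoring} if, in addition, $T_{ek}\ge0$ for all $k$ and $t$.
\end{definition}

\subsection{Wind Model}

The wind is a continuous process with values in $[v_-,v_+]$, where $0<v_-<v_+$. For $\varepsilon\in(0,1)$, we say that an \emph{$\varepsilon$-gust} starts at $t$ if $|v(s)-v_+|\le\varepsilon$ for all $s\in[t+\varepsilon,t+1/\varepsilon]$. An \emph{$\varepsilon$-lull} is defined in the same way with $v_-$. The following assumption is needed only for the lower bounds.

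\begin{assumption}\label{as:wind}\textbf{(Persistent wind).}
For each $\varepsilon\in(0,1)$ there is $\pi_\varepsilon>0$ with the following property. For every stopping time $\tau$, on $\{\tau<\infty\}$, an $\varepsilon$-gust starts at $\tau$ with conditional probability at least $\pi_\varepsilon$ given $\mathcal F_\tau$, and so does an $\varepsilon$-lull.
\end{assumption}

An example is $v=v_0+\Delta\sin(\sigma_w\beta)$, where $\beta$ is an $(\mathcal F_t)$-Brownian motion, $\sigma_w>0$ and $v_\pm=v_0\pm\Delta$. This is a bounded diffusion with the mean-reverting drift $-\frac12\sigma_w^2(v-v_0)$. It satisfies the assumption by the strong Markov property, since Brownian motion stays near any given piecewise linear path with positive probability.

We set $T_+:=cv_+^2$ and call $P_{\rm r}:=T_+\gamma$ the rated power of a turbine. For a set-point $\bar P>0$ of the farm, we define
\begin{equation}\label{par}
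r:=\Big(\frac{v_+}{v_-}\Big)^2,\qquad m:=\frac{\bar P}{P_{\rm r}},\qquad
\hat m:=\frac{m^2}{\lfloor m\rfloor+(m-\lfloor m\rfloor)^2}.
\end{equation}
Then $\max\{1,m\}\le\hat m\le\lceil m\rceil$. In particular, $\hat m=1$ for $m\le1$, and $\hat m=m$ for integer $m$.

\subsection{Control Objectives}

Let $Q$ be a positive diagonal matrix, and let $P^{\rm opt}$ minimize $\frac12P^\top QP+Z^\top P$ subject to $\one^\top(P-P_l)=0$. It is the only feasible $P$ for which $QP+Z$ is a multiple of $\one$. The objectives are those of \cite{source}.

\begin{objective}\label{o1}\textbf{(Load Frequency Control).}
$\lim_{t\to\infty}\omega(t)=0$.
\end{objective}

\begin{objective}\label{o2}\textbf{(Economic dispatch).}
$\lim_{t\to\infty}P(t)=P^{\rm opt}$.
\end{objective}

To define passivity, we regard the frequency deviation of the area as a progressively measurable input with $|\omega|\le\omega_{\max}$, where $\omega_{\max}>0$ is arbitrary but fixed.

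\begin{definition}\label{def:pass}\textbf{(Passivable farm).}
The farm is \emph{passivable at $\bar P$} if there are a locally Lipschitz dynamic feedback of $v$, $\omega$ and the turbine states, an initial state, and a function $S\ge0$ of the closed-loop state such that, for every input $\omega$, the control is admissible and
\[
S(t)+\int_0^t\omega\,(P_w-\bar P)\,ds
\]
is a local supermartingale. If the control is always non-motoring, the farm is \emph{passivable without motoring}.
\end{definition}

By Ito's formula, the supermartingale property follows from the stochastic passivity inequality $\mathcal LS\le-\omega(P_w-\bar P)$ used in \cite{source}.

For the closed-loop analysis we need the usual secure operating point. The Hessian condition below is the property that \cite[Assumption~2]{source} serves to guarantee.

\begin{assumption}\label{as:net}\textbf{(Steady state).}
For $P=P^{\rm opt}$, system \eqref{net} has an equilibrium $(\bar\theta,0,\bar V)$ at which the Hessian of $\Pi(\theta,V):=\frac12V^\top E(\theta)V-V^\top\chi_d^{-1}\bar E_f$ is positive definite.
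\end{assumption}

\section{Farm Size and Optimal Load Frequency Control}

In this section, we first bound the number of turbines from below. We then construct passivating controllers and connect them to the network.

Given $\bar P>0$, we use the variables $x_k=T_+f_k/\bar P$, $u_k=T_{ek}/T_+$, $a=cv^2/T_+$ and $p=P_w/\bar P$, together with the time unit $2H\bar P/T_+^2$. The mechanical equations become
\begin{equation}\label{norm}
\dot x=a\one-u,\qquad p=x^\top u,\qquad a\in[1/r,1],\qquad x\in[0,1/m]^N .
\end{equation}
The number $\hat m$ enters through the implication
\begin{equation}\label{vertex}
x\in[0,1/m]^N,\quad \one^\top x\le1\quad\Longrightarrow\quad |x|^2\le1/\hat m ,
\end{equation}
in which equality is attained if $N\ge\lceil m\rceil$. Indeed, $|x|^2$ is maximal at a vertex of this polytope, and a vertex has at most one coordinate outside $\{0,1/m\}$.

\subsection{Necessary Number of Turbines}

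We will show that a sustained output $\bar P>0$ requires
\begin{subequations}\label{nec}
\begin{align}
N&\ge\hat m\,r^2 &&\text{for admissible controls,}\label{necA}\\
N&\ge\hat m\,e^{2(r-1)} &&\text{for non-motoring controls.}\label{necB}
\end{align}
\end{subequations}
Below, \eqref{nec} means the inequality for the class of controls under consideration. The idea is that a long lull forces the farm into a state from which it cannot withstand a long gust. We say that the farm \emph{$\varepsilon$-holds $\bar P$ at $t$} if $|\int_t^{t+s}(P_w-\bar P)|\le\varepsilon$ for all $s\in[0,1/\varepsilon]$.

\begin{lemma}\label{lem:gust}\textbf{(Lulls and gusts).}
Let $\bar P>0$ violate \eqref{nec}. There are $r'>1$ and $\varepsilon\in(0,1)$ such that, on every trajectory of the given class that $\varepsilon$-holds $\bar P$ at $t$:
\begin{enumerate}
\item[(i)] if an $\varepsilon$-lull starts at $t$, then $\one^\top x\ge r'$ at some time in $[t,t+1/\varepsilon]$;
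\item[(ii)] if an $\varepsilon$-gust starts at $t$, then $\one^\top x(t)<r'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $r'\in(1,r)$ such that \eqref{nec} is still violated with $r'$ in place of $r$. If no $\varepsilon$ works, one of the two claims fails on a sequence of trajectories $x^j$ with $\varepsilon_j\to0$. Shift each of them to $t=0$. By \eqref{norm},
\begin{equation}\label{energy}
\tfrac12|x^j(t)|^2-\tfrac12|x^j(s)|^2=\int_s^t\big(a_\infty\one^\top x^j-1\big)+o(1)
\end{equation}
as $j\to\infty$, uniformly for bounded $0\le s\le t$. Here $a_\infty=1/r$ in case (i) and $a_\infty=1$ in case (ii).

If (i) fails, the integrand is at most $r'/r-1<0$, while the left-hand side is at least $-N/(2m^2)$. This is impossible for large $t-s$.

Suppose that (ii) fails, so that $\one^\top x^j(0)\ge r'$. We claim that
\begin{equation}\label{cap}
\limsup_{j\to\infty}|x^j(s)|^2\le1/\hat m\qquad\text{for every }s\ge0 .
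\end{equation}
Otherwise $|x^j(s)|^2\ge1/\hat m+2d$ along a subsequence, for some $d>0$. By \eqref{vertex} and compactness, there is $d'>0$ such that $\one^\top x\ge1+d'$ on the set $\{x\in[0,1/m]^N:|x|^2\ge1/\hat m+d\}$. Fix $L>0$. By \eqref{energy}, for large $j$ the trajectory cannot leave this set during $[s,s+L]$. Hence $|x^j(s+L)|^2\ge2d'L-o(1)$, which is impossible for large $L$. This proves \eqref{cap}.

At $s=0$, the Cauchy--Schwarz inequality now gives $r'\le\sqrt{N/\hat m}$. For admissible controls, this contradicts the choice of $r'$.

For non-motoring controls, it shows that $N>\hat m$. For $s\ge0$ and $g>0$, consider Huber's function \cite{huber}
\[
h(s,g)=\begin{cases}s^2/(4g),&s\le2g,\\ s-g,&s\ge2g.\end{cases}
\]
It is continuously differentiable and satisfies
\[
s-g\le h\le\frac{s^2}{4g},\qquad \partial_sh=\min\Big\{1,\frac{s}{2g}\Big\},\qquad \partial_gh=-(\partial_sh)^2 .
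\]
Let $g^j(t)=\frac1{2N}+\int_0^ta^j$. Since $u^j\ge0$ and $\partial_sh+\partial_gh\ge0$,
\[
\frac{d}{dt}\sum_kh(x^j_k,g^j)=\sum_k\big(a^j(\partial_sh+\partial_gh)-u^j_k\,\partial_sh\big)\ge-\frac{p^j}{2g^j}.
\]
Integrating up to $t_1=\frac1{2\hat m}-\frac1{2N}$, we obtain
\[
r'-\frac12\le\frac{|x^j(t_1)|^2}{4g^j(t_1)}+\int_0^{t_1}\frac{p^j}{2g^j}\,dt .
\]
On $[0,t_1]$, the functions $g^j$ converge uniformly to $\frac1{2N}+t$, and the nonnegative measures $p^jdt$ converge weakly to $dt$. Together with \eqref{cap}, this gives $r'\le1+\frac12\ln(N/\hat m)$, which again contradicts the choice of $r'$.
\end{proof}

The next result allows the output level to drift slowly, as it may when only the frequency is regulated.

\begin{proposition}\label{prop:slow}\textbf{(Sustainable outputs).}
Let Assumption~\ref{as:wind} hold, and consider an admissible or a non-motoring control. Let $F$ be an adapted process with continuously differentiable paths. Almost surely on the event
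\begin{equation}\label{slow}
\dot F(t)\to0,\qquad \sup_{0\le s\le1}\Big|\int_t^{t+s}(P_w-F)\Big|\to0\qquad(t\to\infty),
\end{equation}
every limit point $\bar P\in(0,\infty)$ of $F$ satisfies \eqref{nec}.
\end{proposition}

\begin{proof}
Fix $\bar P$ violating \eqref{nec}, take $r'$ and $\varepsilon$ from Lemma~\ref{lem:gust}, and let $d=\varepsilon^2/4$.

We first note the following fact. On the event that a continuous adapted process visits a given closed set at arbitrarily late times, almost surely an $\varepsilon$-lull starts at arbitrarily late visits, and so does an $\varepsilon$-gust. To see this, let $\tau_1$ be the first visit and $\tau_{j+1}$ the first visit from $\tau_j+1/\varepsilon$ on. The event $A_j$ that $\tau_j<\infty$ and a lull (or a gust) starts at $\tau_j$ belongs to $\mathcal F_{\tau_{j+1}}$. By L\'evy's Borel--Cantelli lemma \cite[Section~12.15]{williams}, infinitely many $A_j$ occur almost surely on $\{\sum_j\mathbb P(A_j\mid\mathcal F_{\tau_j})=\infty\}$. By Assumption~\ref{as:wind}, the sum diverges when all the $\tau_j$ are finite.

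On the event \eqref{slow}, for all large $t$, the process $F$ varies by at most $d$ on $[t,t+1/\varepsilon]$. Moreover, $|F(t)-\bar P|\le2d$ then implies that the farm $\varepsilon$-holds $\bar P$ at $t$, because $3d/\varepsilon<\varepsilon$.

Suppose that $|F-\bar P|\le d$ at arbitrarily late times. By the fact above and Lemma~\ref{lem:gust}(i), the process $(F,x)$ almost surely visits $\{|F-\bar P|\le2d,\ \one^\top x\ge r'\}$ at arbitrarily late times. A gust then starts at arbitrarily late such visits, contrary to Lemma~\ref{lem:gust}(ii). Hence, almost surely on \eqref{slow}, $F$ has no limit point in $(\bar P-d,\bar P+d)$. Countably many of these intervals cover all the values that violate \eqref{nec}.
\end{proof}

\begin{theorem}\label{th:nec}\textbf{(Necessary farm size).}
Let Assumption~\ref{as:wind} hold.
\begin{enumerate}
\item[(a)] If the farm is passivable at $\bar P>0$, then \eqref{necA} holds. If it is passivable without motoring, then \eqref{necB} holds.
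\item[(b)] Connect the farm to \eqref{net}, with any admissible or non-motoring control and any adapted controls in the other areas. Almost surely on the event that Objective~\ref{o1} is achieved, the average $\int_t^{t+1}P_w$ is bounded and each of its positive limit points satisfies \eqref{nec}.
\end{enumerate}
In particular, if Objectives~\ref{o1} and \ref{o2} are achieved with positive probability and $P_w^{\rm opt}>0$, then $\bar P=P_w^{\rm opt}$ satisfies \eqref{nec}.
\end{theorem}

\begin{proof}
(a) Let $\tilde P=P_w-\bar P$, and close the loop with $\omega=\omega_{\max}\tanh\tilde P$. This loop has a unique maximal solution. The solution is global, since it is also the response to a bounded input, for which the control is admissible. The local supermartingale in Definition~\ref{def:pass} is now nonnegative, so it is a supermartingale. Therefore $\int_0^\infty\tilde P\tanh\tilde P\,dt<\infty$ almost surely. For every $d>0$ we have $|\tilde P|\le d+\tilde P\tanh\tilde P/\tanh d$, so $\int_t^{t+1}|\tilde P|\to0$. Now apply Proposition~\ref{prop:slow} with $F\equiv\bar P$.

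(b) Let $D=\chi_d^{-1}\tau_v$. By periodicity, $E(\theta)$ is uniformly positive definite. Thus $D\dot q=-E(\theta(t))q$ is uniformly exponentially stable, with Lyapunov function $q^\top Dq$, and $V$ is bounded. If $\omega\to0$, then $\dot\theta\to0$, and the equation $D\ddot V=-E\dot V-\dot EV$ gives $\dot V\to0$. For the wind area $i$, the process $F=P_{li}+(\mathcal A\Upsilon(V)\sin\theta)_i$ is therefore bounded, and $\dot F\to0$. Since $P_w-F=\tau_{pi}\dot\omega_i+\psi_i\omega_i$, condition \eqref{slow} holds and $\int_t^{t+1}P_w-F(t)\to0$. Proposition~\ref{prop:slow} completes the proof.
\end{proof}

Since $\hat m\ge1$, part (b) shows that for $N<r^2$, LFC forces $\limsup_{t\to\infty}\int_t^{t+1}P_w\le0$ almost surely. The same holds for non-motoring controls when $N<e^{2(r-1)}$.

\begin{remark}\label{rem:equal}\textbf{(Equal sharing fails).}
One turbine is never passivable under Assumption~\ref{as:wind}, however narrow the wind range. Neither is a farm of any size in which each turbine delivers $P_w/N$, because Proposition~\ref{prop:slow} then applies to each turbine with $N=1$. Under a common wind, this is the allocation made by proportional dispatch, which is normally used together with pitch control \cite{corban}.
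\end{remark}

\subsection{Stochastic Passivity of the Wind Farm}

We now show that the following numbers are sufficient:
\begin{subequations}\label{suf}
\begin{align}
N&>\hat m\,r^2 &&\text{for admissible controls,}\label{sufA}\\
N&\ge21\lceil m\rceil\,e^{2(r-1)} &&\text{for non-motoring controls.}\label{sufB}
\end{align}
\end{subequations}
If $u=aw$ in \eqref{norm}, then $\dot x=a(\one-w)$, and $p=1$ means $x^\top w=1/a\in[1,r]$. We therefore design one torque law for each end of this interval, and later interpolate between them. The laws depend on a speed vector $y$ and on a controller state $g$.

\begin{definition}\textbf{(Gust--lull pair).}
A \emph{gust--lull pair} consists of a compact set $\mathcal K\subset(0,1/m)^N\times\R^J$ with nonempty interior, for some $J\ge1$, and of maps $w^\pm,\nu^\pm$ that are Lipschitz near $\mathcal K$, such that $\mathcal K$ is forward invariant for both systems
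\begin{equation}\label{pair}
\dot y=\one-w^\pm(y,g),\qquad\dot g=\nu^\pm(y,g),
\end{equation}
and
\begin{equation}\label{harv}
y^\top w^+<1,\qquad y^\top w^->r\qquad\text{on }\mathcal K .
\end{equation}
The pair is \emph{nonnegative} if $w^\pm\ge0$ on $\mathcal K$.
\end{definition}

When motoring is allowed, it is enough to move between a state with equal speeds and a state with concentrated energy.

\begin{lemma}\label{lem:mot}\textbf{(Pair with motoring).}
If \eqref{sufA} holds, a gust--lull pair exists.
\end{lemma}

\begin{proof}
Choose $y^-=\mu\one$ with $N\mu>r$ and $N\mu^2<1/\hat m$. Then $\mu<1/m$, since $N>\hat m\ge m$. By perturbing a maximizer in \eqref{vertex}, choose $y^+\in(0,1/m)^N$ with $\one^\top y^+<1$ and $|y^+|>|y^-|$. For $g\in[0,1]$, let
\[
Y_k(g)=\big((1-g)(y_k^-)^2+g(y_k^+)^2\big)^{1/2},\qquad
\nu^+=M(1-g),\qquad \nu^-=-Mg,
\]
and $w^\pm=\one-\nu^\pm Y'(g)+y-Y(g)$. On the curve $y=Y(g)$,
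\[
y^\top w^\pm=\one^\top Y(g)-\tfrac12\big(|y^+|^2-|y^-|^2\big)\nu^\pm .
\]
Since $\one^\top Y(1)<1$ and $\one^\top Y(0)>r$, condition \eqref{harv} holds on the whole curve for large $M$. It then holds on $\mathcal K=\{0\le g\le1,\ |y-Y(g)|\le d\}$ for small $d>0$. This set is invariant, because $\frac d{dt}(y-Y)=-(y-Y)$ in both systems.
\end{proof}

Without motoring, no energy can be passed between rotors. A rotor can be slowed only by exporting its energy, and the other rotors accelerate in the meantime. In the next construction, the nominal speeds decrease like $1/(2k)$. During a gust the rotors are braked almost to rest in turn, starting with the slowest. One fast rotor accelerates while this happens, and the energy it gains supplies the grid when the others restart.

\begin{lemma}\label{lem:non}\textbf{(Pair without motoring).}
If \eqref{sufB} holds, a nonnegative gust--lull pair exists.
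\end{lemma}

\begin{proof}
In Steps 1--4 we take $m=1$ and assume only that $N+13\ge21e^{2(r-1)}$. Label the turbines $0,\dots,\ell$, where $\ell=N-1$. Let $b_0=0.9$, and $b_k=\frac1{2(k+13)}$ for $k\ge1$. Then
\[
\Sigma:=\sum_{k=1}^{\ell}b_k>\frac12\ln\frac{N+13}{14}\ge r-1+\frac12\ln\frac32>r-0.8 .
\]
Fix $r_1\in(r,\Sigma+0.8)$ and $\eta=\frac1{5\ell(\ell+11)}$. Note that $\ell\eta\le1/60$.

\emph{Step 1: speed ceilings.}
Let $\Theta(s)=\int_{-\infty}^s[1-|q-1|]_+\,dq$. This function rises from $0$ to $1$ on $[0,2]$, with $\Theta(1)=\frac12$, $\Theta'\le\sqrt{2\Theta}$ and $\sum_{k\in\mathbb Z}\Theta'(s-k)=1$. Let $\vartheta=(\eta^2+(1-\eta^2)\Theta)^{1/2}$. Then $\vartheta'$ is Lipschitz, and
\[
\max\{\eta,\sqrt\Theta\}\le\vartheta\le1,\qquad 0\le\vartheta'\le1/\sqrt2,\qquad 2\vartheta\vartheta'\le\Theta' .
\]
For $g>0$, put $\sigma=1/(2g)$ and $s_k=\sigma-k-9$, and define
\[
Y_0(g)=b_0+g,\qquad Y_k(g)=(b_k+g)\,\vartheta(s_k)\quad(k\ge1).
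\]
We call turbine $k\ge1$ \emph{running} if $s_k\ge2$, \emph{braking} if $0<s_k<2$, and \emph{parked} if $s_k\le0$. For $g\ge0.05$ all are parked. For $g\le g_0:=\frac1{2(\ell+11)}$ all are running, so $Y_k=b_k+g$, and we extend this to $g\le0$. At most two turbines are braking, and a braking turbine satisfies
\begin{equation}\label{brake}
10<\sigma<\ell+11,\qquad b_k<\frac1{2(\sigma+2)}<g,\qquad \sigma(b_k+g)\le1-\frac1{\sigma+2}.
\end{equation}
For $k\ge1$ we have
\begin{equation}\label{Yp}
Y_k'=\vartheta(s_k)-2\sigma^2(b_k+g)\vartheta'(s_k)\le\vartheta(s_k),\qquad
Y_k\ge\eta b_k,\qquad Y_k-gY_k'\ge\eta b_k .
\end{equation}
We claim that
\begin{equation}\label{key}
\sum_{k=1}^{\ell}Y_k(1-Y_k')<1\qquad\text{for }0\le g\le0.06 .
\end{equation}
The $k$-th term is at most $(b_k+g)\vartheta(1-\vartheta)+\sigma^2(b_k+g)^2\Theta'$, evaluated at $s_k$. It vanishes for a running turbine and is at most $\eta$ for a parked one. This settles the case with no braking turbine. Otherwise, \eqref{brake} bounds the sum by
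\[
\ell\eta+\frac1{2\sigma}+1-\frac1{\sigma+2}\le1+\ell\eta-\frac1{4\sigma}<1 .
\]

\emph{Step 2: the pair.}
Let $M\ge100$ be a constant, to be taken large in terms of $\ell$ and $r_1$. Define
\[
\nu^+=\min\{1,M(0.06-g)\},\qquad\nu^-=-Mg,\qquad
\tilde w_k^\pm=\big[1-\nu^\pm Y_k'-M(Y_k-y_k)\big]_+ .
\]
Let $w_k^\pm=\tilde w_k^\pm$, with the single exception
\[
w_0^-=\tilde w_0^-+\frac{[r_1-\Gamma]_+}{y_0},\qquad\Gamma:=\sum_{k=1}^{\ell}y_kw_k^- .
\]
Let $\mathcal K$ be given by $0\le g\le0.06$, by $\eta b_k/2\le y_k\le Y_k(g)$ for $0\le k\le\ell$, and by
\[
U:=\tfrac12y_0^2-W-0.08\,g\ge0.32,\qquad W:=\sum_{k=1}^{\ell}b_k[b_k-y_k]_+ .
\]
On $\mathcal K$ we have $y\in(0,1)^N$ and $y_0\ge0.8$. The point $(b,g)$ is interior to $\mathcal K$ for small $g>0$. The maps are Lipschitz near $\mathcal K$, and $w^\pm\ge0$.

We check \eqref{harv}. By construction, $y^\top w^-\ge r_1>r$. Where $\nu^+=1$, we have $w_0^+=0$ and $w_k^+\le1-Y_k'$, so $y^\top w^+<1$ by \eqref{key}. Where $\nu^+<1$, we have $g>0.05$, so all the turbines $k\ge1$ are parked. Then $w^+\le\one$ and $y^\top w^+\le0.96+\ell\eta<1$.

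\emph{Step 3: invariance of the bounds on $g$ and $y$.}
Both systems preserve $0\le g\le0.06$. They preserve $y_k\le Y_k$, because $\frac d{dt}(Y_k-y_k)\ge-M(Y_k-y_k)$. For $k\ge1$,
\begin{equation}\label{yk}
\dot y_k=\min\{1,\ \nu^\pm Y_k'+M(Y_k-y_k)\}.
\end{equation}
By \eqref{Yp}, this is positive at $y_k=\eta b_k/2$ for large $M$. The lower bound on $y_0$ is inactive while $U\ge0.32$.

\emph{Step 4: invariance of $U\ge0.32$.}
Along solutions, $U$ and $W$ have right derivatives $\dot U$ and $\dot W$ at all times. It suffices to show that $\dot U>0$ at the points of $\mathcal K$ where $U=0.32$. Since $W\le\sum_{k\ge1}b_k^2\le1/52$, these points have $0.8\le y_0\le0.83$, and hence $\tilde w_0^\pm=0$. A turbine can contribute positively to $\dot W$ only if $y_k\le b_k$ and $\dot y_k<0$, and its contribution is then $-b_k\dot y_k$.

Consider the system with sign $+$. By \eqref{yk}, such a turbine has $Y_k'<0$, so it is braking. If $s_k\ge1$, then $Y_k\ge\sqrt2\,b_k$ by \eqref{brake}, and \eqref{yk} is positive for large $M$. Therefore $0<s_k<1$, which holds for at most one $k$. For this $k$,
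\[
-b_k\dot y_k\le-b_kY_k'\le\sqrt2\,\sigma^2b_k(b_k+g)\le1/\sqrt2 .
\]
As $\dot y_0=1$, we obtain $\dot U\ge0.8-1/\sqrt2-0.08>0$.

For the system with sign $-$, we have
\[
\dot U=y_0-[r_1-\Gamma]_+-\dot W+0.08Mg .
\]
A running turbine has $\dot y_k=\min\{1,M(b_k-y_k)\}$, so it does not contribute positively to $\dot W$. The others have $\dot y_k\ge-Mg\,\vartheta(s_k)$, by \eqref{Yp} and \eqref{yk}. Hence $\dot W\le Mg\,b_1(2+\ell\eta)\le0.075Mg$. If $g\ge g_0$, this gives $\dot U\ge0.8-r_1+0.005Mg_0>0$ for large $M$.

If $g\le g_0$, all the turbines $k\ge1$ are running. Then $w_k^-=[1-M(b_k-y_k)]_+$ and $\dot W=-\sum_{y_k<b_k}b_k\dot y_k\le0$. For $y_k\ge b_k$ we have $y_kw_k^-\ge b_k$. For $y_k<b_k$ we have
\[
y_kw_k^-+b_k\dot y_k=b_k-(b_k-y_k)w_k^-\ge b_k-1/M .
\]
Thus $\Gamma-\dot W\ge\Sigma-\ell/M$, and $\dot U\ge0.8+\min\{0,\Sigma-\ell/M-r_1\}>0$ for large $M$.

\emph{Step 5: general $m$.}
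Split the farm into $J=\lceil m\rceil$ blocks, each with at least $\lfloor N/J\rfloor$ turbines. By \eqref{sufB}, Steps 1--4 apply to every block. Give each block its own state $g$, evaluate its maps at $(Jy,Jg)$, and scale its invariant set by $1/J$. Invariance is preserved, because $(Jy,Jg)$ follows the original system $J$ times faster. Each block contributes less than $1/J$ to $y^\top w^+$ and more than $r/J$ to $y^\top w^-$. All the speeds are below $1/J\le1/m$. The product of the blocks is the required pair.
\end{proof}

The torque of a DFIG is a state variable, so it cannot follow the nondifferentiable wind. We handle this by filtering the torque command and applying the pair to a corrected speed, for which the filter cancels exactly.

\begin{proposition}\label{prop:real}\textbf{(Exact power control).}
Suppose that a gust--lull pair exists for $\bar P$. Then there is an interval $\mathcal P=(P_1,P_2)\ni\bar P$ with the following property. For every $\bar z>0$, there are a locally Lipschitz dynamic feedback with scalar input $z$ and a compact set $\mathcal X$ of turbine and controller states, on whose interior $P_w$ takes every value in $\mathcal P$. For every initial state in $\mathcal X$, every wind path and every measurable $z$ with $|z|\le\bar z$, as long as $P_w(0)+\int_0^tz$ remains in $\mathcal P$, the state stays in $\mathcal X$, the rotor voltages are uniformly bounded, and
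\[
\dot P_w=z,\qquad 0<f_k<\gamma .
\]
If the pair is nonnegative, then also $T_{ek}\ge0$.
\end{proposition}

\begin{proof}
\emph{Electrical loop.}
For each machine, let $\zeta=\phi^*\iota_s$ and $\lambda=\operatorname{Re}\zeta-|\phi|^2+V_t^2$. Where $\phi\ne0$, the variables $(\phi,T_e,\lambda)$ are smooth coordinates for the currents. The input $V_r$ does not enter $\dot\phi$, and it enters $\dot\zeta$ with the nonzero coefficient $-f_bX_m\phi^*/K$. We can therefore solve for $V_r$ so that $\dot\lambda=-\lambda$ and $\dot T_e$ takes any prescribed value. The set $|\lambda|\le V_t^2/2$ is then invariant. On this set,
\[
\frac1{2f_b}\frac d{dt}|\phi|^2=V_t\operatorname{Re}\phi-R_s\big(|\phi|^2-V_t^2+\lambda\big)
\]
is positive for small $|\phi|$ and negative for large $|\phi|$. Hence some annulus $0<\phi_1\le|\phi|\le\phi_2$, with $\phi_1<\phi_2$, is invariant whatever the torque. We may thus treat $\dot u$ as the input. The currents and rotor voltages are bounded when $x$, $u$ and $\dot u$ are.

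\emph{Mechanical loop.}
We work in the units of \eqref{norm}, rescaling $z$ and $\bar z$ accordingly. Choose $\kappa\in(0,1)$ such that $y^\top w^+<1-\kappa$ and $y^\top w^->r(1+\kappa)$ on $\mathcal K$. Let $\mathcal P$ be the interval $|p-1|<\kappa$. Let $\bar w$ bound all $|w_k^\pm|$ on $\mathcal K$. Put $\mathcal U=[0,\bar w]^N$ if the pair is nonnegative, and $\mathcal U=[-\bar w,\bar w]^N$ otherwise. For a small $\tau_u>0$, set
\begin{equation}\label{ctrl}
y=x-\tau_uu,\qquad\tau_u\dot u=-u+a\,w^\alpha(y,g),\qquad\dot g=a\,\nu^\alpha(y,g),
\end{equation}
where $(w^\alpha,\nu^\alpha)=(1-\alpha)(w^+,\nu^+)+\alpha(w^-,\nu^-)$ and $\alpha$ solves the scalar linear equation
\begin{equation}\label{alpha}
a\,x^\top w^\alpha=p+\tau_u\big(z-u^\top(a\one-u)\big).
\end{equation}
Define $\mathcal X$ by $(y,g)\in\mathcal K$, $u\in\mathcal U$ and the above bounds on $\lambda$ and $\phi$.

On $\mathcal X$, equation \eqref{alpha} differs from $y^\top w^\alpha=p/a$ by $O(\tau_u)$ in its coefficients. For $|p-1|<\kappa$ we have $1-\kappa<p/a<r(1+\kappa)$. Hence, for small $\tau_u$, there is a unique solution $\alpha$, which is locally Lipschitz and lies in $(0,1)$ at these points and near them. For small $\tau_u$ we also have $x\in(0,1/m)^N$ on $\mathcal X$. From \eqref{norm}, \eqref{ctrl} and \eqref{alpha},
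\[
\dot p=u^\top(a\one-u)+x^\top\dot u=z,\qquad \dot y=a(\one-w^\alpha).
\]

Thus $(y,g)$ follows a time-varying combination of the two fields \eqref{pair}, with bounded nonnegative weights. A closed set is forward invariant for a Lipschitz field if and only if the field has nonpositive inner product with every proximal normal to the set \cite[Chapter~4]{clarke}. The combination inherits this inequality. Consequently, the distance $d$ from $(y,g)$ to $\mathcal K$ satisfies $\frac d{dt}d^2\le Cd^2$ almost everywhere, for some constant $C$, and it remains zero. Then $aw^\alpha\in\mathcal U$, so $u$ remains in $\mathcal U$. This proves that the state stays in $\mathcal X$.

Finally, take $(y,g)$ interior to $\mathcal K$ and $u=\mu\one$ with $0<\mu<\bar w$. Then $p$ takes every value in $(0,1+\kappa)$, because $\bar w\one^\top y\ge y^\top w^->1+\kappa$.
\end{proof}

\begin{theorem}\label{th:suf}\textbf{(Sufficient farm size).}
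Under \eqref{sufA} the farm is passivable at $\bar P$, and under \eqref{sufB} it is passivable at $\bar P$ without motoring. In both cases there is a smooth storage function $S\ge0$ such that, from an open set of initial states and along every wind path,
\begin{equation}\label{diss}
\dot S=-\omega(P_w-\bar P)-(P_w-\bar P)^2 .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mot} or Lemma~\ref{lem:non}, Proposition~\ref{prop:real} applies. Take
\[
z=(P_w-P_1)(P_2-P_w)(\bar P-P_w-\omega),\qquad
S=\int_{\bar P}^{P_w}\frac{q-\bar P}{(q-P_1)(P_2-q)}\,dq .
\]
The equation $\dot P_w=z$ leaves $\mathcal P$ invariant. Moreover, $z$ is bounded for $P_w\in\mathcal P$ and $|\omega|\le\omega_{\max}$, which fixes $\bar z$. Differentiating $S$ gives \eqref{diss}.
\end{proof}

Let $C_N$ be the supremum of $\bar P/(NP_{\rm r})$ over the set-points at which the farm is passivable, with $C_N=0$ if there are none. Define $C_N^+$ in the same way for passivability without motoring.

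\begin{corollary}\label{cor}\textbf{(Smallest farm and passive capacity).}
Let Assumption~\ref{as:wind} hold. The least $N$ with $C_N>0$ is $\lceil r^2\rceil$ if $r^2$ is not an integer, and is $r^2$ or $r^2+1$ otherwise. The least $N$ with $C_N^+>0$ lies between $e^{2(r-1)}$ and $\lceil21e^{2(r-1)}\rceil$. Moreover,
\[
\lim_{N\to\infty}C_N=\sup_NC_N=r^{-2},\qquad
\frac{e^{-2(r-1)}}{21}\le\liminf_{N\to\infty}C_N^+\le\sup_NC_N^+\le e^{-2(r-1)} .
\]
\end{corollary}

\begin{proof}
Use $\hat m\ge\max\{1,m\}$ in Theorem~\ref{th:nec}(a). In Theorem~\ref{th:suf}, take first $m=1$, and then the largest integer $m$ allowed by \eqref{suf}.
\end{proof}

\subsection{Closed-Loop Analysis}

Proposition~\ref{prop:real} allows a farm to imitate a turbine-governor. For each wind area we choose $\tau_{ci},\xi_i>0$, and we apply the distributed scheme of \cite{TD}:
\begin{equation}\label{dist}
\begin{split}
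u_{ci}&=\delta_i\quad\text{(conventional areas)},\qquad
\tau_{ci}z_i=-P_i-\xi_i^{-1}\omega_i+\delta_i\quad\text{(wind areas)},\\
\tau_\delta\dot\delta&=-\delta+P-\xi^{-1}QL^{\rm com}(Q\delta+Z).
\end{split}
\end{equation}
Here $\tau_c,\tau_\delta,\xi$ are positive diagonal matrices, and $L^{\rm com}$ is the Laplacian of a connected undirected communication graph.

\begin{theorem}\label{th:net}\textbf{(OLFC for every wind path).}
Let each wind area $i$ satisfy \eqref{sufA} or \eqref{sufB} for some $\bar P_i>0$, and equip it with the feedback of Proposition~\ref{prop:real}, with sets $\mathcal P_i$ and $\mathcal X_i$. Let $P_l$ be any load for which Assumption~\ref{as:net} holds and $P_i^{\rm opt}\in\mathcal P_i$ in every wind area. Suppose that the farms start in $\mathcal X_i$ and that $(\theta,\omega,V,P,\delta)$ starts sufficiently close to $(\bar\theta,0,\bar V,P^{\rm opt},P^{\rm opt})$. Then, for all wind paths in the given ranges, the scheme \eqref{dist} is admissible and achieves Objectives~\ref{o1} and \ref{o2}. It is non-motoring in the areas that use the pair of Lemma~\ref{lem:non}.
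\end{theorem}

\begin{proof}
As long as $P_i\in\mathcal P_i$ and $|z_i|\le\bar z_i$ in the wind areas, every area obeys \eqref{gov} with $u_{ci}=\delta_i$. The variables $(\theta,\omega,V,P,\delta)$ then satisfy an autonomous equation in which the wind does not appear, and we can follow the argument of \cite{TBD,TD}. Consider
\begin{equation*}
\begin{split}
S={}&\Pi(\theta,V)-\Pi(\bar\theta,\bar V)-\big(\Upsilon(\bar V)\sin\bar\theta\big)^\top(\theta-\bar\theta)+\tfrac12\omega^\top\tau_p\omega\\
&+\tfrac12(P-P^{\rm opt})^\top\xi\tau_c(P-P^{\rm opt})+\tfrac12(\delta-P^{\rm opt})^\top\xi\tau_\delta(\delta-P^{\rm opt}).
\end{split}
\end{equation*}
We have $\nabla_\theta\Pi=\Upsilon(V)\sin\theta$ and $\nabla_V\Pi=-\chi_d^{-1}\tau_v\dot V$. By Assumption~\ref{as:net}, $S$ has a strict local minimum at the equilibrium. Since $L^{\rm com}(QP^{\rm opt}+Z)=0$,
\[
\dot S=-\omega^\top\psi\omega-\dot V^\top\chi_d^{-1}\tau_v\dot V-(P-\delta)^\top\xi(P-\delta)-(Q\delta+Z)^\top L^{\rm com}(Q\delta+Z).
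\]
Hence the equilibrium has arbitrarily small compact invariant neighborhoods. In a small one, $P_i\in\mathcal P_i$ and $|z_i|<\bar z_i$, so Proposition~\ref{prop:real} applies for all times.

By LaSalle's principle, the solution approaches an invariant set on which $\omega=0$, $P=\delta$, and $Q\delta+Z$ is a multiple of $\one$. On this set, summing the frequency equations in \eqref{net} gives $\one^\top(P-P_l)=0$. Therefore $P=P^{\rm opt}$.
\end{proof}

The controller measures the wind and the turbine states. It does not use the load or the exact value of $P^{\rm opt}$.

\section{Numerical Illustration}

Table~\ref{tab} evaluates Corollary~\ref{cor} for three symmetric wind ranges. The entries come from the formulas, and no simulation is involved. For comparison, a farm that could discard its surplus would keep all the rotors at the speed $\gamma$ and sustain the fraction $1/r$ of its rating. The cost of excluding motoring grows quickly with the range. At $\pm30\%$, twelve turbines suffice if they may exchange power, while at least $135$ are needed if they may not.

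\begin{table}[h]
\centering
\caption{Smallest passivable farm and passive capacity}\label{tab}
\begin{tabular}{ccccccc}
\toprule
& & & \multicolumn{2}{c}{With motoring} & \multicolumn{2}{c}{Without motoring}\\
Wind range & $r$ & $1/r$ & least $N$ & $\sup_N C_N$ & least $N$ & $\sup_N C_N^+$\\
\midrule
$\pm10\%$ & 1.49 & 0.669 & 3 & 0.448 & 3 to 57 & $\le0.373$\\
$\pm20\%$ & 2.25 & 0.444 & 6 & 0.198 & 13 to 256 & $\le0.083$\\
$\pm30\%$ & 3.45 & 0.290 & 12 & 0.084 & 135 to 2815 & $\le0.0075$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We have considered identical DFIG-based turbines with constant torque coefficient under a common persistent wind. One such turbine cannot be made passive, but a farm with unequal rotor speeds can. The threshold on the number of turbines is $(v_+/v_-)^4$, and it becomes exponential in $(v_+/v_-)^2$ when motoring is excluded. The lower bounds remain valid under any additional ratings. The constructions may use large torques and speeds close to zero, outside the range of commercial DFIG converters. We have not settled the case of equality in \eqref{necA}, the best constant in \eqref{sufB}, or the corresponding thresholds for a torque coefficient that depends on the speed.

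\end{document}
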